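\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\theoremstyle{definition}
\newtheorem{dff}{Definition}
\newtheorem{rmk}{Remark}

\newcommand\X{\mathcal{X}}
\newcommand\K{\mathbf{K}}
\newcommand\ut{\mathbf{t}}
\newcommand\Ent{\mathbf{H}}
\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}

\title{A Short Proof of the Outlier Bound for Uniform Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu$ and $\lambda$ be computable probability measures on a computable
metric space, with $\lambda$ non-atomic. Epstein showed that the universal
uniform test for $\mu$ exceeds $2^n$ on a set of $\lambda$-measure greater than
$2^{-n-\K(n)-O(1)}$. We prove this with the pigeonhole principle, a search
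through finite unions of balls, and Kraft's inequality. As an application, for a
computable flow on a computable space of finite measure, algorithmic
thermodynamic entropy dips by every amount along the orbit of each point that is
not fixed. No assumption about information with the halting sequence is needed.
\end{abstract}

\section{Introduction}

Algorithmic randomness extends from binary sequences to computable metric spaces
\cite{HR09,Gac21}. In this setting a universal uniform test $\ut$ gives each
point $\alpha$ a score $\ut_\mu(\alpha)$, which is large when $\alpha$ is an
outlier for the measure $\mu$. The main theorem of Epstein \cite{Eps23} says that
no computable non-atomic source can avoid outliers. We give a short proof of it.
Here $\K$ is prefix-free complexity.

\medskip
\noindent\textbf{Theorem.} \textit{Let $\mu$ and $\lambda$ be computable
probability measures on a computable metric space, with $\lambda$ non-atomic, and
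let $\ut$ be a universal uniform test. For some $c\in\N$ and every $n\in\N$,
$\lambda\{\alpha:\ut_\mu(\alpha)>2^n\}>2^{-n-\K(n)-c}$.}
\medskip

The idea is to cut the space into many pieces of equal $\lambda$-measure. One
piece has $\mu$-measure no larger than its $\lambda$-measure. A finite union of
balls that is almost as good can be found by search, and a weighted sum of such
unions is the test we need. The partition is used only to show that the search
halts, so it does not have to be effective.

The proof in \cite{Eps23} builds a binary representation common to both
measures, transports tests along it, and invokes the Cantor space case
\cite[Theorem 3]{Eps22}. That case rests on two further theorems about mutual
information with the halting sequence, one of them from \cite{Eps21}. The
simplest earlier argument known to us is \cite[Section 4.2]{Eps22}. It avoids the
halting sequence, but proves a variant: the space is the Cantor space, and the
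deficiency is probability bounded and conditioned on $n$. It passes through a
random hitting set, an outlier theorem for sampling methods on strings, and an
extension of that theorem to infinite sequences. (The manuscript \cite{Eps24}
also treats this subject; we have not examined its proofs.)

The plan of searching for a set of small measure and turning it into a test comes
from \cite[Theorem 4]{Eps22}. Weighting the sets by program length is a standard
way of passing from Martin-L\"of tests to integral tests; see \cite{BGHRS11}. Our
contribution is to obtain the sets by pigeonhole, directly in the metric space.
This removes the sampling methods, the probabilistic construction, and the
transfer from the Cantor space.

\subsection{Thermodynamics}

Model a phase space by a computable metric space $\X$, its volume by a nonzero
finite computable measure $\mu$, and its dynamics by a computable flow $G^t$.
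Following G\'acs \cite{Gac94}, the entropy of a state is
$\Ent_\mu(\alpha)=-\log\ut_\mu(\alpha)$. A second result of \cite{Eps23} is that
this entropy oscillates. It is obtained there by a separate sampling argument,
for states having finite mutual information with the halting sequence. We deduce
it from the theorem above, without that assumption. Let $L$ denote Lebesgue
measure.

\medskip
\noindent\textbf{Corollary.} \textit{With $\X$, $\mu$, $G$ as above, suppose that
$G$ preserves $\mu$, that $\alpha$ is not a fixed point, and that
$\Ent_\mu(\alpha)$ is finite. For some $c_1,c_2$ and every $n\in\N$,}
$$2^{-n-\K(n)-c_1}<L\{t\in[0,1]:\Ent_\mu(G^t\alpha)<\Ent_\mu(\alpha)-n\}<2^{-n+c_2}.$$

The two conditions on $\alpha$ are not stated in \cite{Eps23}, but they are
necessary (Remark \ref{rmk:fixed}). The lower bound uses Whitney's device of
averaging a distance along orbits \cite{Whi33}. The upper bound is due to G\'acs
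\cite{Gac94}.

\subsection{Outliers in Dynamics}

In terms of test scores, every moving point spends time among the outliers, even
if the flow does not preserve the measure.

\medskip
\noindent\textbf{Theorem.} \textit{Let $\mu$ be a computable probability measure
and $G$ a computable flow on a computable metric space, and suppose $\alpha$ is
not a fixed point. For some $c$ and every $n\in\N$,
$L\{t\in[0,1]:\ut_\mu(G^t\alpha)>2^n\}>2^{-n-\K(n)-c}$.}

\section{Computable Probability Spaces}

This section lists the standard definitions and facts that we use. The
computability notions are those of Hoyrup and Rojas \cite{HR09}.

\begin{dff}
A \emph{computable metric space} is a complete metric space $(\X,d)$ with a dense
sequence of \emph{ideal points} whose distances are uniformly computable. An
\emph{ideal ball} is $B(s,r)=\{x:d(x,s)<r\}$, with $s$ ideal and $r>0$ rational.
Its \emph{closed version} is $\{x:d(x,s)\le r\}$. An \emph{r.e.\ open set} is the
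union of an enumerable family of ideal balls. A function $f:\X\to[0,\infty]$ is
\emph{lower computable} if the sets $\{f>q\}$ are r.e.\ open, uniformly in the
rational $q$.
\end{dff}

\begin{thr}[{\cite[Section 4]{HR09}}]\label{thr:measure}
A Borel probability measure $\mu$ on $\X$ is computable if and only if $\mu(W)$
is lower computable, uniformly in the r.e.\ open set $W$. In that case
$\int f\,d\mu$ can be lower computed from any description of a lower
semicontinuous $f\ge0$.
\end{thr}

A finite union $U$ of ideal balls is always given by a list of centers and radii,
and $\overline U$ denotes the union of the closed versions of the listed balls.
Both $U$ and $\X\setminus\overline U$ are r.e.\ open, uniformly in the list. So
for computable $\mu$ and $\lambda$ and rational $q$,
\begin{equation}\label{eq:semi}
\text{the conditions }\ \lambda(U)>q\ \text{ and }\ \mu(\overline U)<q\
\text{ are semi-decidable.}
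\end{equation}

\begin{dff}
For computable $\mu$, a \emph{$\mu$-test} is a lower computable $T$ with
$\int T\,d\mu\le1$. A \emph{uniform test} is a function $T_\nu(x)\geq 0$, lower
computable jointly in the probability measure $\nu$ and the point $x$, with
$\int T_\nu\,d\nu\le1$ for all $\nu$. It is \emph{universal} if it dominates
every uniform test up to a constant factor.
\end{dff}

\begin{thr}[{\cite[Section 6]{HR09}}]\label{thr:universal}
Universal uniform tests exist. If $\ut$ is one and $\mu$ is computable, then
$\ut_\mu$ is a $\mu$-test, and each $\mu$-test $T$ satisfies $T\le2^b\ut_\mu$ for
some $b\in\N$.
\end{thr}

We need two textbook facts about a Borel probability measure on $\X$
\cite{Bog07}. The measure of a Borel set is the infimum of the measures of the
open sets containing it. If the measure is \emph{non-atomic}, meaning that every
point has measure zero, then for each $N\ge1$ the space splits into $N$ Borel
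sets of measure $1/N$ (Sierpi\'nski's theorem \cite{Sie22}).

Fix a universal prefix-free machine with outputs in $\N$. A halting program $p$
has length $|p|$ and output $n_p$, and $\K(n)=\min\{|p|:n_p=n\}$. Kraft's
inequality says that $\sum_p2^{-|p|}\le1$, summing over halting programs. For
fixed $b$, we have $\K(n+b)\le\K(n)+O(1)$. Logarithms are binary.

\section{Universal Uniform Tests}

The main theorem follows from one lemma. In both statements, $\mu$ and $\lambda$
are computable probability measures on a computable metric space $\X$, and
$\lambda$ is non-atomic.

\begin{lmm}\label{lmm:search}
Given $k\in\N$, one can compute a finite union $U_k$ of ideal balls with
$\mu(U_k)<2^{-k}$ and $\lambda(U_k)>2^{-k-2}$.
\end{lmm}

\begin{proof}
Search for a finite union $U$ with $\mu(\overline U)<2^{-k}$ and
$\lambda(U)>2^{-k-2}$. By \eqref{eq:semi}, it suffices to show that one exists.

Split $\X$ into $2^{k+1}$ Borel sets of equal $\lambda$-measure. One of them has
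$\mu$-measure at most $2^{-k-1}$, so it lies in an open set $O$ with
$\mu(O)<2^{-k}$ and $\lambda(O)\ge2^{-k-1}$. The set $O$ is the union of the
countably many ideal balls whose closed versions it contains. Hence finitely many
of these balls have a union $U$ with $\lambda(U)>2^{-k-2}$, and
$\overline U\subseteq O$.
\end{proof}

\begin{thr}\label{thr:main}
For every universal uniform test $\ut$ there is $c\in\N$ such that, for all
$n\in\N$,
$$\lambda\{\alpha:\ut_\mu(\alpha)>2^n\}>2^{-n-\K(n)-c}.$$
\end{thr}

\begin{proof}
Summing over halting programs, put
$$T=\sum_p2^{n_p}\,\mathbf 1_{U_{n_p+|p|}}.$$
This function is lower computable, and $\int T\,d\mu\le\sum_p2^{-|p|}\le1$. So
$T\le2^{b-1}\ut_\mu$ for some $b\in\N$. Given $n$, let $p$ be a shortest program
for $n+b$. On $U_{n+b+|p|}$ we have $T\ge2^{n+b}$, and thus $\ut_\mu>2^n$.
Therefore
$$\lambda\{\ut_\mu>2^n\}\ge\lambda(U_{n+b+|p|})>2^{-n-b-|p|-2}.$$
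Since $|p|=\K(n+b)\le\K(n)+O(1)$, the theorem follows.
\end{proof}

\begin{rmk}
The proof does not really depend on Sierpi\'nski's theorem. Cover $\X$ by ideal
balls of $\lambda$-measure below $\epsilon=2^{-k-2}$ and make them disjoint.
Merge consecutive pieces into blocks, ending a block once its $\lambda$-measure
exceeds $\epsilon$. Each block has $\lambda$-measure at most $2\epsilon$, and at
most $\epsilon$ is left over, so there are at least $2^{k+1}$ blocks. One of them
has $\mu$-measure at most $2^{-k-1}$ and $\lambda$-measure above $2^{-k-2}$,
which is enough for Lemma \ref{lmm:search}.

The domination statement of Theorem \ref{thr:universal} can be bypassed too. For
an arbitrary probability measure $\nu$, keep the term $p$ of $T$ only when
$\nu(\overline U_{n_p+|p|})<2^{-n_p-|p|}$. This condition is semi-decidable from
$\nu$ \cite[Proposition 4.2.1]{HR09}, so the result is a uniform test. It equals
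$T$ at $\nu=\mu$.
\end{rmk}

A standard argument shows that the bound is tight when $\lambda=\mu$.

\begin{prp}
For a computable probability measure $\mu$, we have
$\mu\{\ut_\mu>2^n\}\le2^{-n-\K(n)+O(1)}$.
\end{prp}

\begin{proof}
The numbers $a_n=2^{n-1}\mu\{\ut_\mu>2^n\}$ are uniformly lower computable, and
$\sum_na_n\le\int\ut_\mu\,d\mu\le1$. By the coding theorem, every such sequence
satisfies $a_n\le2^{-\K(n)+O(1)}$ \cite{Gac21}.
\end{proof}

\section{Algorithmic Thermodynamic Entropy}

We now apply Theorem \ref{thr:main} to flows. The distribution of $G^t\alpha$ for
random $t$ need not be computable, so it cannot serve as $\lambda$. Instead we
map the space to the real line and take $\lambda$ uniform on an interval.

\begin{dff}
A \emph{computable measure space} $(\X,\mu)$ has $\mu=m\mu_0$, where $m>0$ is a
computable real and $\mu_0$ is a computable probability measure. We put
$\ut_\mu=\ut_{\mu_0}/m$ and $\Ent_\mu=-\log\ut_\mu$.
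\end{dff}

Theorem \ref{thr:universal} holds for this $\ut_\mu$. Any other universal
$\mu$-test agrees with it up to a constant factor, which affects only the
constants below. Since the constant $1/m$ is a $\mu$-test, $\ut_\mu$ is positive
everywhere.

\begin{dff}
A \emph{computable flow} is a computable map $(t,x)\mapsto G^tx$ from
$\R\times\X$ to $\X$ with $G^0=\mathrm{id}$ and $G^{t+u}=G^tG^u$. A point
$\alpha$ is \emph{fixed} if $G^t\alpha=\alpha$ for all $t$.
\end{dff}

The function in the next lemma is the one used to construct local cross-sections
of flows, an idea going back to Whitney \cite{Whi33}.

\begin{lmm}\label{lmm:clock}
Let $G$ be a computable flow and suppose $\alpha$ is not fixed. There is a
computable $g:\X\to\R$ such that $\phi(t)=g(G^t\alpha)$ is Lipschitz and
nonconstant on $[0,1]$.
\end{lmm}

\begin{proof}
Some rational $\tau\in(0,1]$ has $G^\tau\alpha\ne\alpha$, since otherwise
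continuity and the group law would make $\alpha$ fixed. Choose an ideal point $s$
with $d(s,\alpha)<d(s,G^\tau\alpha)$, and let
$$g(x)=\int_0^\tau d(s,G^ux)\,du.$$
The integrand is computable in $(u,x)$, and integration of continuous functions
over a compact interval is a computable operation \cite{Wei00}. So $g$ is
computable. Now $\phi(t)=\int_t^{t+\tau}d(s,G^u\alpha)\,du$ has the continuous
derivative $\phi'(t)=d(s,G^{t+\tau}\alpha)-d(s,G^t\alpha)$, and $\phi'(0)>0$.
\end{proof}

\begin{thr}[Oscillation of Entropy]\label{thr:flow}
Let $G$ be a computable flow on a computable measure space $(\X,\mu)$, and
suppose $\alpha$ is not fixed. For some $c$ and every $n\in\N$,
$$L\{t\in[0,1]:\Ent_\mu(G^t\alpha)<\log\mu(\X)-n\}>2^{-n-\K(n)-c}.$$
\end{thr}

\begin{proof}
The set in question is $E_n=\{t\in[0,1]:\ut_{\mu_0}(G^t\alpha)>2^n\}$. Take $g$
and $\phi$ from Lemma \ref{lmm:clock}. Let $M$ be a Lipschitz constant for $\phi$
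on $[0,1]$, and choose rationals $q<r$ with $[q,r]\subseteq\phi([0,1])$. Let
$\lambda$ be the uniform probability measure on $[q,r]$, and let
$\nu=\mu_0\circ g^{-1}$. Both are computable measures on $\R$. For $\nu$ this
follows from Theorem \ref{thr:measure}, because $g$ pulls back r.e.\ open sets
uniformly.

The function $\ut_\nu\circ g$ is a $\mu_0$-test, so
$\ut_\nu\circ g\le2^b\ut_{\mu_0}$ for some $b\in\N$. Put
$W_n=\{y\in[q,r]:\ut_\nu(y)>2^{n+b}\}$. Each $y\in W_n$ equals $g(G^t\alpha)$ for
some $t\in[0,1]$, and this $t$ lies in $E_n$. Thus $W_n\subseteq\phi(E_n)$. An
$M$-Lipschitz map expands Lebesgue outer measure by a factor of at most $M$.
Applying Theorem \ref{thr:main} to $\nu$ and $\lambda$ on $\R$, we get
$$M\,L(E_n)\ge L(W_n)=(r-q)\,\lambda(W_n)>(r-q)\,2^{-n-b-\K(n+b)-O(1)}.$$
Finally, $\K(n+b)\le\K(n)+O(1)$.
\end{proof}

The case $\mu(\X)=1$ is the theorem on outliers in dynamics stated in the
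introduction. For the two-sided estimate we add G\'acs's upper bound
\cite{Gac94}, which is also reproved in \cite{Eps23}.

\begin{cor}\label{cor:two}
In the setting of Theorem \ref{thr:flow}, suppose also that $G$ preserves $\mu$
and that $\Ent_\mu(\alpha)$ is finite. For some $c_1,c_2$ and every $n\in\N$,
$$2^{-n-\K(n)-c_1}<L\{t\in[0,1]:\Ent_\mu(G^t\alpha)<\Ent_\mu(\alpha)-n\}<2^{-n+c_2}.$$
\end{cor}

\begin{proof}
For the lower bound, fix $j\in\N$ with $\log\mu(\X)-j\le\Ent_\mu(\alpha)$ and
apply Theorem \ref{thr:flow} to $n+j$.

For the upper bound, let $f(x)=\int_0^1\ut_\mu(G^tx)\,dt$. It is lower computable
by Theorem \ref{thr:measure}. By Tonelli's theorem and invariance,
$\int f\,d\mu=\int\ut_\mu\,d\mu\le1$. Hence $f(\alpha)\le2^b\ut_\mu(\alpha)$ for
some $b$, and Markov's inequality gives
$L\{t\in[0,1]:\ut_\mu(G^t\alpha)>2^n\ut_\mu(\alpha)\}\le2^{b-n}$.
\end{proof}

\begin{rmk}\label{rmk:fixed}
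If $\alpha$ is fixed or $\Ent_\mu(\alpha)=-\infty$, then the set in Corollary
\ref{cor:two} is empty. At a fixed point of finite entropy, the set in Theorem
\ref{thr:flow} is empty for large $n$. The oscillation statements of \cite{Eps23}
therefore need such points excluded: the trivial flow on a one-point space meets
their hypotheses as written. This does not affect the main theorem of that paper,
which is Theorem \ref{thr:main} above, with no added assumption.
\end{rmk}

\end{document}
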